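# Locality Sensitive Hashing for Product Kernels: A Trichotomy with Applications to Power-Exponential Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorodissky and Wagner ruled out locality sensitive hashing (LSH) for the kernel $\exp(-\|x-y\|_p^p)$, $p>1$, using three points on one coordinate axis. We ask how such an obstruction accumulates over $d$ coordinates, and we answer this for every kernel on a finite set. The LSH distortion of the $d$-fold product is either at most $2$, or between $\Omega((d/\log d)^{1/4})$ and $O(\sqrt d)$, or exponential in $d$. We characterize each case by a condition on a single coordinate. In the middle case, the lower bound is tight for almost every kernel, and the upper bound is attained by a truncated Gaussian. As an application, we determine how the distortion of $\exp(-\|x-y\|_p^p)$ grows for every $p>1$.

## 1 Introduction

Hashing-based kernel methods need a random hash function whose collision probability tracks the kernel. Gorodissky and Wagner [11] recently achieved equality for $\exp(-\|x-y\|_p)$ with $1<p\le2$. They also proved that equality is impossible for $\exp(-\|x-y\|_p^p)$ when $p>1$ [11, Appendix C]. Some methods, including relative-error density estimation [7], tolerate a multiplicative error. The relevant measure of impossibility is then the following.

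**Definition 1.1** (LSH distortion [9]). A *kernel* on $\mathcal X$ is a symmetric map $k:\mathcal X\times\mathcal X\to[0,1]$ with $k(x,x)=1$. Its *distortion* is the infimum of all $D\ge1$ for which some random hash function $h$ satisfies
$$\forall\,x,y\in\mathcal X,\qquad k(x,y)/D\;\le\;\Pr[h(x)=h(y)]\;\le\;k(x,y).\tag{1}$$

The counterexample in [11] lies on a line, so it gives only a constant lower bound on the distortion. The kernel, however, is a product of $d$ identical factors, and each factor contains the counterexample. *How does an obstruction to LSH in one coordinate accumulate over $d$ coordinates?*

Write $k^{\otimes d}(x,y)=\prod_{i=1}^dk(x_i,y_i)$, and let $\Delta_d(k)$ be its distortion. Hashing the coordinates independently gives $\Delta_d(k)\le\Delta_1(k)^d$. Hashing them jointly can be far better.

**Our results.** The answer depends on the nonnegative feature maps of $k$.

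**Definition 1.2.** Let $\mathcal X$ be finite. *Features* for $k$ are nonnegative vectors $(f_a)_{a\in\mathcal X}$, indexed by a finite set $\Omega$, with $k(a,b)=\sum_\omega f_a(\omega)f_b(\omega)$. The kernel is *balanced* if it has features such that
$$\forall\,a,b\in\mathcal X,\qquad\sum_{\omega\in\Omega}f_a(\omega)f_b(\omega)\log\frac{f_a(\omega)}{f_b(\omega)}=0,\tag{2}$$
where terms with $f_a(\omega)f_b(\omega)=0$ count as zero. It is *flat* if it has features for which every term in (2) is zero.

Equivalently, flat kernels are those of the form $\mu(U_a\cap U_b)$ for sets $U_a$ of measure one. Both classes are convex bodies in the space of symmetric matrices with unit diagonal.

**Theorem 1.3.** *Let $k$ be a kernel on a finite set. The following hold as $d\to\infty$, with constants depending on $k$.*

1. *If $k$ is flat, then $\Delta_d(k)\le2$ for all $d$.*
2. *If $k$ is balanced but not flat, then*
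$$\Omega\big((d/\log d)^{1/4}\big)\le\Delta_d(k)\le O(\sqrt d).$$
*The lower bound is tight whenever $k$ is in the interior of the set of balanced kernels. The upper bound is tight for a kernel on seven points.*
3. *If $k$ is not balanced, then $\Delta_d(k)=e^{\Theta(d)}$.*

Thus a distortion above $2$ in any one dimension forces polynomial growth, and growth faster than $\sqrt d$ is always exponential.

Nonnegative features alone do not prevent exponential growth. Take $k(1,2)=k(2,3)=1/\sqrt2$ and $k(1,3)=0$, which has features in the plane. The point $(2,\dots,2)$ can share a bucket with at most one point of $\{1,3\}^d$, so $\Delta_d(k)\ge2^{d/2}$.

For the kernels ruled out in [11], we obtain the following.

**Theorem 1.4.** *Fix $p>1$ and $\sigma>0$. On $[-1,1]^d$, and also on $\mathbb R^d$, the distortion of $\exp(-\|x-y\|_p^p/\sigma)$ is $\Theta((d/\log d)^{1/4})$ if $p\le2$, and $e^{\Theta(d)}$ if $p>2$.*

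*Table 1: LSH distortion of $\exp(-\|x-y\|_p^p)$.*

| | $p=1$ | $1<p\le2$ | $p>2$ |
|---|---|---|---|
| From [17, 11] | $1$ | greater than $1$ | greater than $1$ |
| This work | – | $\Theta((d/\log d)^{1/4})$ | $e^{\Theta(d)}$ |

These results concern the existence of hash distributions. The lower bounds hold regardless of running time, and we do not claim that the constructions are efficient.

### 1.1 Background and Related Work

**LSH distortion.** Charikar [6] showed that distortion $1$ requires $1-k$ to satisfy the triangle inequality. The closest work to ours is by Chierichetti, Kumar, Panconesi and Terolli [9], who introduced distortion and determined it for several set similarities. Chierichetti, Giacchini, Kumar and Tani [8] studied it for permutations, with lower bounds based on positive semidefiniteness. That property cannot detect the middle case of Theorem 1.3, where the kernel is already positive semidefinite. Flat kernels form a section of the correlation cone [10], and the first case of the theorem is a standard use of MinHash [5].

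**Smooth kernels.** Andoni and Indyk [2] gave a hashable approximation to the Gaussian kernel with constant additive error. Using ball carving [1], Charikar and Siminelakis [7] obtained a multiplicative error of $e^{O(R^{4/3}\log\log n)}$ for $n$ points of diameter $R$, together with a running time bound. The lack of LSH schemes for the Gaussian and Cauchy kernels is discussed in [20].

**Parallel repetition.** Applying correlated sampling to squared product features is the idea behind Raz's counterexample to strong parallel repetition [18] and the rounding algorithm of Barak et al. [4]. Our basic scheme is the same. Condition (2) arises because we need a multiplicative guarantee for every pair.

**Semigroup inequalities.** O'Donnell, Wu and Zhou [16] derived metric LSH lower bounds from the log-convexity of noise stability. We strengthen that inequality for schemes that approximate a non-flat kernel. The argument is in the spirit of semigroup proofs of Buser's inequality [15, 13]. It uses a discrete form of Hamilton's gradient estimate [12], also known as the reverse logarithmic Sobolev inequality [3].

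### 1.2 Our Techniques

Features define a product distribution $P_x$ for each point $x$. MinHash on these distributions has collision probability about $k^{\otimes d}(x,y)\cdot\mathbb Ee^{-|\Lambda|}$. Here $\Lambda$ is a random walk with one step for each coordinate in which $x$ and $y$ differ. Flatness says that the walk does not move. Balance says that it has no drift, so $t$ steps cost a factor of at most $O(\sqrt t)$. For interior kernels we recover part of this loss by reweighting, because a shared sample carries information about $t$.

The main task is to show that no other scheme avoids these losses. We run a noise semigroup on the indicators of the buckets. The upper bound in (1) limits the spectrum of the noise operator on all functions that lie below these smoothed indicators.

If $k$ is not balanced, a separating hyperplane supplies a non-reversible noise. This noise contracts faster in $L_q$, for some $q>2$, than the lower bound in (1) permits.

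If $k$ is not flat, a separating hyperplane shows that indicators lose mass faster than general functions. We use this to improve the log-convexity inequality $N(t)^2\le N(2t)$ for the noise stability by a factor of about $\sqrt t$, and then iterate.

## 2 LSH Schemes for Balanced Kernels

### 2.1 Preliminaries

In Sections 2 and 3, $|\mathcal X|=n$ and $d$ is sufficiently large. The positive constants $c,C$ depend only on $k$ and may change between occurrences.

A scheme with collision probability between $k/D_1$ and $D_2k$, where $D_2\ge1$, gives distortion at most $D_1D_2$. To see this, use it with probability $1/D_2$, and otherwise put every point in its own bucket.

**Lemma 2.1** (weighted MinHash [5, 6]). *Let $F_x$ be nonnegative functions with finite positive integrals on a $\sigma$-finite measure space. There is a random hash function with collision probability $\int\min(F_x,F_y)\big/\int\max(F_x,F_y)$.*

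*Proof.* Let pairs $(\omega,\theta)$, with $\theta>0$, arrive in time as a Poisson process of unit intensity. Hash $x$ to the first pair with $\theta\le F_x(\omega)$. Two points collide exactly when the first pair below either graph is below both. ∎

**Lemma 2.2.** *Let $\Lambda$ be a sum of $t\ge1$ independent centered variables, each bounded in absolute value by $L$. Then $\Pr[|\Lambda|\le24L]\ge3/(4\sqrt t)$. If each summand has variance at least $v>0$, then also $\mathbb Ee^{-|\Lambda|}=O_{L,v}(1/\sqrt t)$.*

*Proof.* Let $s\le L\sqrt t$ be the standard deviation of $\Lambda$. If $s\le12L$, the first claim follows from Chebyshev's inequality. By the Berry–Esseen theorem, the probability of any interval differs from its value under $N(0,s^2)$ by at most $2L/s$. So if $s>12L$, then $\Pr[|\Lambda|\le12L]\ge8L/s-2L/s\ge6/\sqrt t$. The same theorem gives each unit interval probability at most $(1+2L)/s$, which implies the second claim. ∎

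**The feature cone.** For $z\in\mathbb R_{\ge0}^{\mathcal X}$, define the pair of matrices
$$\Phi(z)=\big(z_az_b,\;z_az_b\log(z_a/z_b)\big)_{a,b}.$$
The map $\Phi$ is continuous and homogeneous of degree two. Let $\mathcal C$ be the convex cone generated by its image. Then $k$ is balanced exactly when $(k,0)\in\mathcal C$. The cone is closed, since the unit vectors $z$ give a compact generating set on which the first matrix has trace one.

**Lemma 2.3.** *An interior point of the set of balanced kernels has strictly positive, linearly independent features satisfying (2).*

*Proof.* The strictly positive vectors $z$ generate a dense convex subcone of $\mathcal C$. This subcone therefore contains the relative interior of $\mathcal C$.

Let $z$ have independent half-normal coordinates. Its law has full support, so $\mathbb E\Phi(z)$ is in the relative interior of $\mathcal C$. By symmetry, $\mathbb E\Phi(z)$ also lies in the affine space $\mathcal L$ of pairs $(k',0)$ with $k'$ symmetric and of unit diagonal. Hence the relative interior of $\mathcal L\cap\mathcal C$ is contained in that of $\mathcal C$ [19, Corollary 6.5.1]. This gives strictly positive features.

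For small $s>0$, the kernel $(1+s)k-sI$ is balanced, and so it is positive semidefinite. Thus $k$ is positive definite, and its features are linearly independent. ∎

### 2.2 LSH via MinHash

Fix features satisfying (2). For $x\in\mathcal X^d$ and $\omega\in\Omega^d$, let $f_x(\omega)=\prod_if_{x_i}(\omega_i)$. Then $P_x=f_x^2$ is a product distribution. If $k^{\otimes d}(x,y)=0$, then $P_x$ and $P_y$ have disjoint supports. Otherwise, define
$$Q=\frac{f_xf_y}{k^{\otimes d}(x,y)},\qquad\Lambda=\log\frac{f_x}{f_y}.$$
Here $Q$ is also a product distribution. Let $t$ be the Hamming distance between $x$ and $y$. By (2), under $Q$ the variable $\Lambda$ is a sum of $t$ independent, bounded, centered terms.

**Lemma 2.4.** *If $k$ is flat, then $\Delta_d(k)\le2$. If $k$ is balanced, then $\Delta_d(k)=O(\sqrt d)$.*

*Proof.* Apply Lemma 2.1 with $F_x=P_x$. The collision probability is $G/(2-G)\in[G/2,G]$, where
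$$G=\sum_\omega\min(P_x,P_y)=k^{\otimes d}(x,y)\cdot\mathbb E_Qe^{-|\Lambda|}.$$
For flat features, $\Lambda=0$ almost surely. In general, Lemma 2.2 gives $\mathbb E_Qe^{-|\Lambda|}\ge c/\sqrt d$. ∎

### 2.3 Reweighting in the Interior

We use the weight function
$$w(y)=\min\{e^y,\;d^{1/8}+\sqrt{\max(y,0)}\}.$$
It is increasing and satisfies $w(y+s)\le e^sw(y)$ for $s\ge0$. Call a random variable $Y$ *moderate* if $\mathbb Ee^Y=1$ and both $\mathbb Ee^{2Y}$ and $\mathbb Ee^{-Y}$ are at most $d^{1/32}$.

**Lemma 2.5.** *If $Y$ is moderate and $s\ge0$, then*
$$\tfrac14\sqrt{1+s}\;\le\;\mathbb Ew(Y+s)\;\le\;\min\{e^s,\;2d^{1/8}+\sqrt s\}.$$

*Proof.* The upper bounds follow from $\mathbb Ee^Y=1$ and $\sqrt{\max(y,0)}\le e^y$.

Put $s_0=\frac1{16}\log d$. Then $\mathbb E[e^Y\mathbf 1_{Y>s_0}]\le e^{-s_0}\,\mathbb Ee^{2Y}\le\frac12$. Hence $\mathbb Ew(Y+s)\ge e^s/2$ for $s\le s_0$. For $s_0\le s\le d^{1/8}$, monotonicity gives the lower bound $d^{1/16}/2$, which suffices. For $s>d^{1/8}$, Markov's inequality for $e^{-Y}$ gives $\Pr[Y\ge-s/2]\ge\frac12$, and $w(s/2)\ge\sqrt{s/2}$. ∎

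**Lemma 2.6.** *If $k$ is in the interior of the set of balanced kernels, then $\Delta_d(k)=O((d/\log d)^{1/4})$.*

*Proof.* Use the features from Lemma 2.3. They are positive and linearly independent, so there are functions $\phi_a:\Omega\to\mathbb R$ with
$$\sum_\omega f_a^2\phi_a=0,\qquad\sum_\omega f_af_b\phi_a=k(a,b)\quad\text{for }b\ne a.$$
Under $Q$, the variable $\phi_{x_i}(\omega_i)$ thus has mean $0$ if $x_i=y_i$, and mean $1$ otherwise. Let $\varepsilon=c_0\sqrt{(\log d)/d}$ and
$$Y_x(\omega)=\sum_{i=1}^d\Big(\varepsilon\phi_{x_i}(\omega_i)-\log\mathbb E_{P_{x_i}}e^{\varepsilon\phi_{x_i}}\Big).$$
By Hoeffding's lemma, each logarithm is $O(\varepsilon^2)$. The same lemma shows that, for a small constant $c_0$, the sum over any subset of the coordinates is moderate under $P_x$.

Apply Lemma 2.1 to $F_x=P_x\cdot w(Y_x)$. Its total mass is in $[\frac14,1]$ by Lemma 2.5. So, up to constant factors, the collision probability of $x\ne y$ is $\rho\cdot k^{\otimes d}(x,y)$, where
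$$\rho=\mathbb E_Q\min\{e^\Lambda w(Y_x),\;e^{-\Lambda}w(Y_y)\}.$$

Write $Y_x=Y+Y_x'$ and $Y_y=Y+Y_y'$, where $Y$ collects the coordinates on which $x$ and $y$ agree. Under $Q$, the variable $Y$ is moderate and independent of $(\Lambda,Y'_x,Y'_y)$. We claim that
$$\frac c{\sqrt t}\,\mathbb Ew(Y+c\varepsilon t)\;\le\;\rho\;\le\;\frac C{\sqrt t}\,\mathbb Ew(Y+C\varepsilon t).\tag{3}$$

For the upper bound, note that $|Y_x'|,|Y'_y|\le C\varepsilon t$ always. Each summand of $\Lambda$ has positive variance, because the features are positive and distinct. Now apply Lemma 2.2.

For the lower bound, Hoeffding's inequality gives $Y'_x,Y'_y\ge\varepsilon t/2$ except with probability $2e^{-ct}$. When $t$ exceeds a suitable constant, this is less than half the probability in Lemma 2.2. For smaller $t$, we always have $Y_x',Y_y'\ge\varepsilon t/2-1$. In either case, with probability at least $c/\sqrt t$ we have both $|\Lambda|\le C$ and $Y_x',Y_y'\ge\varepsilon t/2-1$. This proves (3).

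By (3) and Lemma 2.5, $\rho\ge c\sqrt\varepsilon$. Also $\rho\le C$: use the bound $e^s$ when $t\le1/\varepsilon$, and the bound $2d^{1/8}+\sqrt s$ when $t>1/\varepsilon\ge d^{1/4}$. The distortion is therefore $O(\varepsilon^{-1/2})$. ∎

## 3 Lower Bounds for Product Kernels

### 3.1 Preliminaries

Fix a scheme satisfying (1) for $k^{\otimes d}$. We work with functions of pairs $(B,x)$, where $B\subseteq\mathcal X^d$ is nonempty and $x\in\mathcal X^d$. The pair has measure $n^{-d}\Pr[B\text{ is a bucket of }h]$. Inner products and norms refer to this measure. Let $\chi(B,x)=\mathbf 1\{x\in B\}$, so that $\int\chi=1$. All operators act on $x$ only.

For an $n\times n$ matrix $M$, let
$$\kappa(M)=\frac1n\sum_{a,b}M_{ab}\,k(a,b),\qquad\bar M=\frac1d\sum_{i=1}^dM^{(i)},$$
where $M^{(i)}$ applies $M$ to coordinate $i$. Then $\kappa(I)=1$ and $e^{t\bar M}=(e^{tM/d})^{\otimes d}$. We write $J$ for the all-ones matrix. If $W$ has nonnegative entries, summing (1) against $W^{\otimes d}$ gives
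$$\kappa(W)^d/D\;\le\;\langle\chi,W^{\otimes d}\chi\rangle\;\le\;\kappa(W)^d.\tag{4}$$

**Lemma 3.1.** *Let $T$ and $S$ have nonnegative entries, with $S$ symmetric. Let $u_t=e^{t(\bar T-\kappa(T)I)}\chi$. For $0\le t\le d$,*
$$e^{-Ct^2/d}/D\;\le\;\langle\chi,u_t\rangle\;\le\;e^{Ct^2/d}.\tag{5}$$
*Moreover, if $0<\delta\le1$ and $0\le\psi\le u_t$, then*
$$\langle\psi,\bar S\psi\rangle\le(\kappa(S)+\delta)\|\psi\|_2^2+Ce^{Ct^2/d-c\delta^2d}.\tag{6}$$
*The constants depend only on $k$, $T$ and $S$.*

*Proof.* Put $T_0=T-\kappa(T)I$ and $S_0=S-\kappa(S)I$. Their exponentials at nonnegative times have nonnegative entries and positive diagonals. The functions
$$\log\kappa(e^{\tau T_0})\qquad\text{and}\qquad\log\kappa\big(e^{\tau T_0^\top}e^{\tau'S_0}e^{\tau T_0}\big)$$
are smooth for $\tau,\tau'\in[0,1]$. They vanish at the origin together with their gradients. Hence (4) gives (5), and for $0\le s\le d$ it also gives
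$$\langle\psi,e^{s\bar S_0}\psi\rangle\le\langle u_t,e^{s\bar S_0}u_t\rangle\le e^{C(s^2+t^2)/d}.$$
Take $C\ge1$ and $s=\delta d/(2C)$. The projection of $\psi$ onto the eigenspaces of $\bar S_0$ with eigenvalue above $\delta$ then has squared norm at most $e^{Ct^2/d-\delta^2d/(4C)}$. Since $\|\bar S_0\|\le\|S_0\|$, this proves (6). ∎

### 3.2 Kernels That Are Not Balanced

**Lemma 3.2.** *If $k$ is not balanced, then $D\ge ce^{cd}$.*

*Proof.* Separate $(k,0)$ from the closed cone $\mathcal C$. This gives a symmetric matrix $M$ and an antisymmetric matrix $A$ such that $\kappa(M)>0$ and
$$z^\top Mz+\sum_{a,b}A_{ab}z_az_b\log(z_a/z_b)\le0\qquad\text{for all }z\ge0.$$
Scale them so that all entries lie in $[-1,1]$. Let $T=J+A$, and note that $\kappa(T)=\kappa(J)$.

For $0\le\varepsilon\le\frac12$, the second derivative of $z_a^{1+\varepsilon}z_b^{1-\varepsilon}$ in $\varepsilon$ is $O(\max(z_a,z_b)^2)$. Taylor's theorem gives
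$$\sum_{a,b}T_{ab}z_a^{1+\varepsilon}z_b^{1-\varepsilon}\le z^\top Jz+\varepsilon\sum_{a,b}A_{ab}z_az_b\log\frac{z_a}{z_b}+C\varepsilon^2\|z\|_2^2\le z^\top Sz,\tag{7}$$
where $S=J-\varepsilon M+C\varepsilon^2I$. Fix small constants $\varepsilon,\delta>0$ such that $\kappa(S)\le\kappa(T)-2\delta$.

Let $q=2/(1-\varepsilon)\in(2,4]$ and $\psi=u_t^{q/2}$. Then $u_t^{q-1}=\psi^{1+\varepsilon}$ and $u_t=\psi^{1-\varepsilon}$. Applying (7) along every coordinate line gives
$$\frac1q\frac{\mathrm d}{\mathrm dt}\|u_t\|_q^q=\langle u_t^{q-1},\bar Tu_t\rangle-\kappa(T)\|\psi\|_2^2\le\langle\psi,\bar S\psi\rangle-\kappa(T)\|\psi\|_2^2.$$
The row sums of $T$ are at most $2n$, so $u_t\le e^{2nt}$. Hence $e^{-2nt}\psi\le u_t$. By (6), for $t\le d$ the right side above is at most $-\delta\|u_t\|_q^q+Ce^{Ct-cd}$.

Integrating from $\|u_0\|_q=1$ gives
$$\|u_t\|_q^q\le e^{-q\delta t}+Ce^{Ct-cd}.$$
At $t=\tau d$, for any sufficiently small constant $\tau$, we get $\|u_t\|_q\le Ce^{-\delta\tau d}$. Since $\chi$ is the indicator of a set of measure one, Hölder's inequality gives $\langle\chi,u_t\rangle\le\|u_t\|_q$. By (5), $D\ge ce^{(\delta\tau-C\tau^2)d}$. The exponent is positive for small $\tau$. ∎

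### 3.3 Kernels That Are Not Flat

Suppose that $k$ is not flat. Then it lies outside the cone generated by the matrices $zz^\top$ with $z\in\{0,1\}^{\mathcal X}$. So there is a symmetric $M$ with $\eta:=\kappa(M)>0$ and $z^\top Mz\le0$ for all such $z$. Scale it so that $|M_{ab}|\le1/n$.

Let $T=J/n$, and identify $\mathcal X$ with $\mathbb Z_n$. Then $\bar T\psi(x)=\mathbb E\psi(x+\xi)$, where $\xi$ has a uniform element of $\mathbb Z_n$ in one uniformly chosen coordinate and is zero elsewhere. Let
$$\mathcal E(\psi)=\|\psi\|_2^2-\langle\psi,\bar T\psi\rangle.$$
For a large constant $C_1$, set
$$t^*=\sqrt{d\log d},\qquad\delta=C_1\sqrt{(\log d)/d},\qquad\lambda=1-\kappa(T)-\delta,$$
$$g_t=e^{\lambda t}e^{t(\bar T-I)}\chi=e^{-\delta t}u_t,\qquad N(t)=\langle\chi,g_t\rangle.$$
Since $T$ is symmetric, $\|g_t\|_2^2=N(2t)$.

For $t\le t^*$, inequality (5) gives $N(t)\le1$, and the error term in (6) is at most $1/d$. Apply (6) with $S=T$ and with $S=T-M$. For $0\le\psi\le g_t$, we obtain
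$$\mathcal E(\psi)\ge\lambda\|\psi\|_2^2-1/d,\tag{8}$$
$$\mathcal E(\psi)\ge(\lambda+\eta)\|\psi\|_2^2-1/d\quad\text{if $\psi$ is a multiple of an indicator.}\tag{9}$$
In (9) we used $\langle\psi,\bar M\psi\rangle\le0$, which holds along every coordinate line.

We also need a gradient estimate. Let $H(R)=R\log R-R+1\ge0$.

**Lemma 3.3.** *For every $t>0$ and every $(B,x)$,*
$$\mathbb E_\xi\,H\!\left(\frac{g_t(x+\xi)}{g_t(x)}\right)\le\lambda+\frac1t\log\frac1{g_t(x)}.$$

*Proof.* Draw a $\mathrm{Poisson}(t)$ number of independent copies $\xi_j$ of $\xi$. The event $\mathcal A=\{x+\sum_j\xi_j\in B\}$ has probability $e^{-\lambda t}g_t(x)>0$. Put $R(\xi)=g_t(x+\xi)/g_t(x)$ and $Z=\sum_j\log R(\xi_j)$. The Mecke equation and the Laplace functional of a Poisson process [14] give
$$\mathbb E[Z\mid\mathcal A]=t\,\mathbb E[R\log R],\qquad\mathbb Ee^Z=e^{t\,\mathbb E[R-1]}.$$
By Jensen's inequality, $\Pr[\mathcal A]\,e^{\mathbb E[Z\mid\mathcal A]}\le\mathbb Ee^Z$. Taking logarithms proves the lemma. ∎

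These three estimates yield the improved log-convexity inequality, which is proved in Appendix A.

**Lemma 3.4.** *For $2\le t\le t^*/2$, we have $N(t)^2\le C\big(N(2t)/\sqrt t+1/t\big)$.*

**Corollary 3.5.** *If $k$ is not flat, then $D\ge c(d/\log d)^{1/4}$.*

*Proof.* Let $m(t)=1+\sqrt t\,N(t)$. Lemma 3.4 gives $m(t)^2\le C_2\,m(2t)$ for a constant $C_2\ge1$. Equivalently, $m(t)/C_2\le(m(2t)/C_2)^{1/2}$.

Choose $j$ with $\log d\le2^j<2\log d$, and let $t=2^{-j}t^*=\Theta(\sqrt{d/\log d})$. Since $m(t^*)\le d$, iterating $j$ times gives
$$m(t)\le C_2\,d^{2^{-j}}\le eC_2.$$
Hence $N(t)\le C/\sqrt t$. On the other hand, $\delta t$ and $t^2/d$ are both $O(1)$, so (5) gives $N(t)\ge c/D$. ∎

### 3.4 A Kernel with Distortion $\Theta(\sqrt d)$

On the cycle $\mathbb Z_7$, let $k(a,b)=2^{-r^2/2}$ if the cyclic distance $r$ is at most $2$, and let $k(a,b)=0$ otherwise. This truncated Gaussian has features
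$$f_a(a)=1/\sqrt2,\qquad f_a(a\pm1)=1/2,\qquad f_a(\omega)=0\text{ elsewhere}.$$
They satisfy (2), because the reflection $\omega\mapsto a+b-\omega$ exchanges $f_a$ and $f_b$.

**Lemma 3.6.** *For this kernel, $D\ge\sqrt d/7$.*

*Proof.* Let $W$ have entries $1$ on the diagonal, $1/\sqrt2$ at distance one, and $0$ elsewhere. Then $\kappa(W)=2$.

Two points in one bucket are at cyclic distance at most $2$ in every coordinate. So each bucket $B$ is, after a translation, a subset of $\{-1,0,1\}^d$. Let $\ell(x)$ be the number of zeros of $x$. Multiplying over the coordinates gives
$$\sum_{y\in\{-1,0,1\}^d}W^{\otimes d}(x,y)\,s^{\ell(y)}=2^{\ell(x)/2}(1+s/\sqrt2)^d.$$
By symmetry, the pairs with $\ell(y)\ge\ell(x)$ carry at least half of the total weight within $B$. Comparing coefficients of $s$,
$$\sum_{x,y\in B}W^{\otimes d}(x,y)\le2\sum_{x\in B}\sum_{j\ge\ell(x)}2^{(\ell(x)-j)/2}\binom dj\le\frac{7\cdot2^d}{\sqrt d}\,|B|.$$
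Summing over the buckets gives $\langle\chi,W^{\otimes d}\chi\rangle\le7\cdot2^d/\sqrt d$. Now apply (4). ∎

**Proof of Theorem 1.3.** Lemma 2.4 gives the first case. The bounds in the second case are Corollary 3.5 and Lemma 2.4, and their tightness follows from Lemmas 2.6 and 3.6. Lemma 3.2 gives the lower bound in the third case. For its upper bound, choose a uniformly random pair $\{a,b\}$, merge it with probability $k(a,b)$, and keep all other points separate. Doing this independently in each coordinate gives $\Delta_d(k)\le n^{2d}$. ∎

## 4 Applications to Power-Exponential Kernels

The lower bounds extend to infinite domains by restriction. The scheme of Section 2.3 extends to all Gaussian scale mixtures.

**Theorem 4.1.** *Let $\varphi(u)=\mathbb Ee^{-Su^2}$ for a random variable $S>0$, and suppose that $\varphi'(0)=0$. Then $\prod_{i=1}^d\varphi(x_i-y_i)$ has distortion $\Theta((d/\log d)^{1/4})$, both on $[-1,1]^d$ and on $\mathbb R^d$.*

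This includes the Cauchy kernel $\prod_i(1+(x_i-y_i)^2)^{-1}$, for which $S$ is exponential.

*Proof.* **Lower bound.** Some $u\in(0,1]$ satisfies $1-\varphi(2u)>2(1-\varphi(u))$. Otherwise, iterating would give
$$0<1-\varphi(1)\le2^j(1-\varphi(2^{-j}))\to0.$$
For a flat kernel, $1-k(a,b)=\frac12\mu(U_a\triangle U_b)$ satisfies the triangle inequality. So the restriction of our kernel to $\{-u,0,u\}$ is not flat, and Corollary 3.5 applies.

**Upper bound.** Draw independent copies $S_i$ of $S$, and multiply coordinate $i$ by $\sqrt{8S_i}$. Averaging over this scaling preserves (1). It therefore suffices to hash $e^{-\|x-y\|_2^2/8}$ on $\mathbb R^d$.

We follow the proof of Lemma 2.6, with $P_x$ the density of $N(x,I)$ and
$$Y_x(\omega)=\varepsilon\|\omega-x\|_2^2+\tfrac d2\log(1-2\varepsilon).$$
Under $P_x$, each coordinate contributes a factor $1$ to $\mathbb Ee^{Y_x}$. It contributes a factor $1+O(\varepsilon^2)$ to each of $\mathbb Ee^{2Y_x}$ and $\mathbb Ee^{-Y_x}$. So all partial sums are moderate when $c_0$ is small.

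Let $r=\|x-y\|_2$ and $t=1+r^2$. Rotate so that $x$ and $y$ differ in one coordinate. Then $\int\sqrt{P_xP_y}=e^{-r^2/8}$ and $Q=N(\frac{x+y}2,I)$. For a standard normal variable $Z$ independent of the common part $Y$,
$$\Lambda=rZ/2,\qquad Y_x',\,Y_y'=\varepsilon(Z\mp r/2)^2+\tfrac12\log(1-2\varepsilon).$$

If $|Z|\le t^{-1/2}$, then $|\Lambda|\le\frac12$ and $Y_x',Y_y'\ge\varepsilon t/4-1$. This gives the lower bound in (3). We always have $Y_x',Y_y'\le\varepsilon t+2\varepsilon Z^2$, so
$$\rho\le\mathbb Ee^{-r|Z|/2+2\varepsilon Z^2}\cdot\mathbb Ew(Y+\varepsilon t)\le\frac C{\sqrt t}\,\mathbb Ew(Y+\varepsilon t).$$
Thus (3) holds, and the last paragraph of the proof of Lemma 2.6 applies. ∎

**Proof of Theorem 1.4.** Let $\varphi(u)=e^{-|u|^p/\sigma}$. For $1<p\le2$, apply Theorem 4.1 with a positive $(p/2)$-stable variable $S$, which is a constant when $p=2$.

Now let $p>2$, and consider the kernel matrix on $\{-u,0,u\}$. Its quadratic form at $(1,-2,1)$ is
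$$(8-2^{p+1})u^p/\sigma+O(u^{2p}),$$
which is negative for small $u$. This restriction has no features, so Lemma 3.2 gives the lower bound.

For the upper bound, note that $\varphi$ is convex on $[\sigma^{1/p},\infty)$. Extend this part to $[0,\infty)$ by its tangent line, and normalize it to equal $1$ at zero. The result is convex, decreases to zero, and is within a constant factor of $\varphi$. Such a function is a mixture of triangle kernels, so random binning realizes it exactly [17]. Hashing the coordinates independently gives distortion $e^{O(d)}$. ∎

## 5 Concluding Remarks and Open Questions

Two conditions on one coordinate decide whether the distortion of a product kernel is bounded, polynomial or exponential. The kernels ruled out in [11] are in the polynomial class for $p\le2$ and in the exponential class for $p>2$.

Our results leave two questions open. First, on the boundary of the set of balanced kernels we determine the polynomial rate only in particular cases. Do exponents strictly between $1/4$ and $1/2$ occur? Second, our schemes use correlated sampling over a product space, which may take exponential time. Can $\exp(-\|x-y\|_p^p)$, for $1<p\le2$, be hashed with polynomial distortion in polynomial time?

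## A Improved Log-Convexity: Proof of Lemma 3.4

Fix $t\in[2,t^*/2]$, and set
$$\varepsilon=t^{-1/2},\qquad\theta^2=\varepsilon N(2t)+\varepsilon^2,\qquad\gamma=g_t/\theta.$$
We must show that $\langle\chi,\gamma\rangle\le C$.

The normalization gives $\varepsilon\|\gamma\|_2^2\le1$. Since $d\theta^2\ge1$, inequalities (8) and (9) hold for $0\le\psi\le\gamma$ with error term $1$. Also, $\log(1/\theta)\le1/\varepsilon$ and $\log(1/\gamma)\le(\gamma^{-\varepsilon}-1)/\varepsilon$. So Lemma 3.3 gives
$$\mathbb E_\xi\,H\big(\gamma(x+\xi)/\gamma(x)\big)\le\lambda+\varepsilon\gamma(x)^{-\varepsilon}.\tag{10}$$

Let $\iint$ denote integration over $(B,x)$ and expectation over $\xi$. We abbreviate
$$\alpha=\gamma(x),\qquad\beta=\gamma(x+\xi),\qquad R=\beta/\alpha,\qquad\ell=\log(\alpha/\beta).$$
The joint measure of $(\alpha,\beta)$ is symmetric, and
$$\mathcal E(\Psi(\gamma))=\iint_{\alpha>\beta}(\Psi(\alpha)-\Psi(\beta))^2$$
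for any function $\Psi$. For $z>0$, define
$$s(z)=\frac z{1+z},\qquad\nu(z)=s(z)^\varepsilon-s(z),\qquad v(z)=\frac{z^3}{(1+z)^2}.$$

**Step 1: Bounding the changes of $\gamma$ by moderate factors.** We show that
$$\iint_{\alpha>\beta}v(\alpha)(R\ell)^2\le5.\tag{11}$$

Since $0<\nu(z)\le\min(1,z^\varepsilon)$, the function $\psi=\gamma\sqrt{\nu(\gamma)}$ lies below $\gamma$. Multiply (10) by $\psi^2$, integrate, and apply (8):
$$\iint\alpha^2\nu(\alpha)H(R)\le\lambda\|\psi\|_2^2+1\le\mathcal E(\psi)+2.$$
Pair $(\alpha,\beta)$ with $(\beta,\alpha)$ and expand $H$. The terms $\alpha^2\nu(\alpha)$ and $\beta^2\nu(\beta)$ cancel, leaving
$$\iint_{\alpha>\beta}\alpha\beta\Big[\ell\big(\nu(\beta)-\nu(\alpha)\big)-\big(\sqrt{\nu(\alpha)}-\sqrt{\nu(\beta)}\big)^2\Big]\le2.\tag{12}$$

We next bound the bracket from below. Write $s=s(z)$ and $y=s^{\varepsilon-1}$. By convexity, $y-1\ge(1-\varepsilon)(1-s)$, and so
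$$\frac{\mathrm d\log\nu}{\mathrm d\log z}=\frac{(1-s)(\varepsilon y-1)}{y-1}\in[-1,1].$$
For $\alpha>\beta$, it follows that
$$\big(\sqrt{\nu(\alpha)}-\sqrt{\nu(\beta)}\big)^2=|\nu(\alpha)-\nu(\beta)|\tanh\Big(\frac14\Big|\log\frac{\nu(\alpha)}{\nu(\beta)}\Big|\Big)\le\frac\ell4\,|\nu(\alpha)-\nu(\beta)|.$$
The derivative of $s^\varepsilon$ with respect to $\log z$ is at most $\varepsilon$. Hence
$$\nu(\beta)-\nu(\alpha)\ge s(\alpha)-s(\beta)-\varepsilon\ell.$$
The map $u\mapsto u-|u|/4$ is increasing, so the bracket in (12) is at least
$$\tfrac34\ell\,(s(\alpha)-s(\beta))-\tfrac54\varepsilon\ell^2.$$

For $\alpha>\beta$ we have $\alpha\beta\ell^2\le\alpha^2$. Together with $\varepsilon\|\gamma\|_2^2\le1$, this turns (12) into
$$\iint_{\alpha>\beta}\alpha\beta\ell\,(s(\alpha)-s(\beta))\le\tfrac43\big(2+\tfrac54\big)<5.$$
Finally, $s(\alpha)-s(\beta)\ge\alpha(1-R)/(1+\alpha)^2$ and $1-R\ge R\ell$. This proves (11).

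**Step 2: Using the level sets.** Let $V=\int v(\gamma)$. For each $z>0$, apply (9) to $z\mathbf 1\{\gamma>z\}$:
$$\iint\mathbf 1\{\beta\le z<\alpha\}\ge(\lambda+\eta)\int\mathbf 1\{\gamma>z\}-z^{-2}.$$
Integrate this against $v'(z)\,\mathrm dz$. Since $0\le v'(z)\le\min(1,3z^2)$, we get
$$\iint_{\alpha>\beta}\big(v(\alpha)-v(\beta)\big)\ge(\lambda+\eta)V-4.\tag{13}$$

Next, multiply (10) by $v(\gamma)$ and integrate. Since $v(z)z^{-\varepsilon}\le z^2$ and $H\ge0$,
$$\iint_{\alpha>\beta}v(\alpha)H(R)\le\lambda V+1.\tag{14}$$

For $\alpha>\beta$, we have $v(\beta)\ge R^3v(\alpha)$ and
$$1-R^3-H(R)=R(1-R^2)+R\ell\le3R\ell.$$
Subtract (14) from (13), and then apply the Cauchy–Schwarz inequality and (11):
$$\eta V-5\le3\iint_{\alpha>\beta}v(\alpha)R\ell\le3\sqrt{5V}.$$
Thus $V$ is bounded by a constant depending only on $\eta$.

Since $z\le1+4v(z)$ for all $z>0$, we conclude that $\langle\chi,\gamma\rangle\le1+4V\le C$. That is, $N(t)^2\le C\theta^2$, as claimed. ∎
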